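# On the Limits of Observable Risk Bounds in Convex Continual Meta-Learning: Lower Bounds and Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Shui, Han and Marchand build continual meta-learning (CML) on an upper bound for the average excess risk (AER) that is meant to be computed from observations. For convex $L$-Lipschitz tasks with $\alpha$-quadratic growth and $m$ examples each, their SGD bound never falls below order $L^2/(\alpha m)$. This is the rate of learning each task separately. We ask how far any observable bound can go below it.

Consider $T$ tasks in dimension $d\ge3$, with $\log T\le md$. We construct a constrained least-squares problem on which every uniformly valid bound, for every learner, can be forced to report at least a constant times
$$\frac{L^2}{\alpha m}\Big(1+\frac{\log T}{d}\Big)^{-1}\Big(1+\frac{\log M}{d^{3/2}}\Big)^{-2},$$
even though the minimizer is constant on slots of average length at least $M$. Thus the floor cannot be removed when $T\le e^d$, even if all tasks share one minimizer. When $m$ and $M$ exceed fixed powers of $\log T$, we give a certificate that matches the lower bound within $O((\log\log T)^4)$. It matches within a constant if also $\log M\le d^{3/2}$.

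## 1 Introduction

A continual meta-learner uses earlier tasks to learn later ones from few examples. Its excess risk is unobserved, so it needs a proxy. Chen et al. [1] propose an upper bound $f_t$ that depends on how far the base learner moves from its initialization. Their meta-learner minimizes $f_t$ online, and their AER guarantees are bounds on $\frac1T\sum_t f_t$.

This proxy has a floor. For SGD, Proposition E.4 of [1] gives $f_t\ge 2\kappa_t^2\ge4L^2/(\alpha m)$ for every initialization and step size. Their Theorem 6.2 absorbs this term by treating the slot variances as constants. Yet under the same assumptions, learning each task separately already gives excess risk $O(L^2/(\alpha m))$. When the tasks share a minimizer, the true AER can be smaller by a factor of nearly $T$.

This raises two questions: *(1) can a better observable bound remove the floor, and (2) how do the dimension, the number of tasks and the environment changes affect the answer?* Our contributions are as follows.

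**A lower bound for all observable bounds** Theorem 5.1 proves the lower bound in the abstract for $d\ge3$ and $\log T\le md$. It applies to any learner and any statistic of the entire data stream. The hard problem is mean estimation over a convex set, so its loss is smooth and strongly convex.

**A nearly matching certificate** Theorem 5.2 attaches a certificate to any learner that holds out half of each sample. It covers convex Lipschitz losses with quadratic growth, provided $\log T\le d$ or $m\ge(\log T)^{20}$.

**Two thresholds** In the range where our bounds match (Corollary 6.1), a gain of more than a constant factor becomes certifiable once $\log T$ exceeds order $d$. Long slots add a second gain once $\log M$ exceeds $d^{3/2}$, up to powers of $\log\log T$.

## 2 Related work

**Convex meta-learning** Khodak et al. [2] introduced the general method of meta-learning by minimizing data-dependent regret bounds, which [1] adapts to batch tasks. Denevi et al. [3] bound transfer risk through the variance of the true minimizers, which is unobserved. Lower bounds for multitask adaptation [4] and for learning with change points [5] limit the risk that can be achieved. We study the risk that can be certified.

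**Certificates for stochastic programs** Sample-average optima and averaged linearizations give confidence bounds on the optimality gap of one problem [6, 7]. Our dimension-free Lemma D.1 is a regularized form of the first method. That honest confidence statements adapt less well than estimators is a classical theme [8]. To our knowledge, its extent for a sequence of convex tasks was not known.

**Testing convex hypotheses** The closest result is due to Blanchard, Carpentier and Gutzeit [9], building on [10]. They show that testing whether a Gaussian mean lies in a $D$-dimensional orthant needs squared separation of order at least $\log^{-3}D$ times the estimation rate. For a product of $T$ orthants, this gives the factor $\log^{-3}(dT)$.

Our factor agrees with theirs for fixed $d$ in a static environment, and is larger as $d$ grows. It is constant for all $T\le e^d$, where theirs can be as small as $d^{-3}$. It also accounts for environment changes. These improvements come from a cone without product structure and from anisotropic noise.

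**Techniques** Moment matching, and unbiased estimation of polynomial or trigonometric approximations, come from nonsmooth functional estimation [11, 12]; see also [13]. Logarithmic gains from many small samples are known for populations of Bernoulli parameters [14]. Carmon, Livni and Yehudayoff [15] showed how to exploit the concentration of nonnegative Bregman remainders, which we use to linearize the noise. Lemma D.2 is a variant of the Dolph–Chebyshev window.

## 3 Problem setup

Throughout, $c$ and $C$ denote positive absolute constants, and logarithms are natural.

### 3.1 Tasks and environments

A *problem* consists of a compact convex set $\mathcal W\subset\mathbb R^d$ and a loss $\ell(w,z)$ that is convex and $L$-Lipschitz in $w$. A task $\mu$ has finite risk $\mathcal L_\mu(w)=\mathbb E_{Z\sim\mu}\ell(w,Z)$. It is *admissible* if it has a minimizer $w_\mu^*$ such that
$$\mathcal E_\mu(w):=\mathcal L_\mu(w)-\mathcal L_\mu(w^*_\mu)\ge\tfrac\alpha2\|w-w_\mu^*\|^2\qquad\text{for all }w\in\mathcal W.$$

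Admissible tasks $\mu_1,\dots,\mu_T$ are fixed in advance, and the samples $S_t\sim\mu_t^m$ are independent. The sequence is an *$N$-slot sequence* if $[T]$ splits into at most $N$ intervals, on each of which the minimizer $w_t^*$ is constant. We write $M=T/N$. These are the most favorable shifting environments, since the minimizers have zero variance within each slot. The case $N=1$ is static.

### 3.2 Learners

A learner outputs $W_1,\dots,W_T\in\mathcal W$, and
$$\mathrm{AER}=\frac1T\sum_{t=1}^T\mathcal E_{\mu_t}(W_t).$$
The following standard rates serve as references.

**Proposition 3.1.** *(a) Running SGD separately on each task gives $\mathbb E\,\mathrm{AER}\le 8L^2/(\alpha m)$ on every admissible sequence. (b) One SGD run through all tasks gives $\mathbb E\,\mathrm{AER}\le4L^2\log(mT+1)/(\alpha mT)$ on every 1-slot sequence.*

### 3.3 Certification objective

**Definition 3.2.** A *certificate* is a possibly randomized statistic $\widehat B$ of the samples and the learner's outputs. It is *valid* if $\Pr(\mathrm{AER}\le\widehat B)\ge0.9$ on every admissible sequence.

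A certificate may depend on the problem and on $L$ and $\alpha$. It must remain valid when the tasks are dissimilar, so any evidence of similarity has to come from the data.

## 4 Hiding and detecting task dissimilarity

This section gives intuition. The proofs are in the appendix.

### 4.1 An illustrative example

Take the loss $\frac12\|w-z\|^2$ on the polar of a convex cone $\mathcal K$. The minimizer has norm $\mathrm{dist}(\mathbb EZ,\mathcal K)$, so all tasks with means in $\mathcal K$ share the minimizer $0$.

In $\mathbb R^3$, let $\mathcal K$ be the cone over a regular $(p+1)$-gon. One environment draws task means from the vertices. Another draws them from the circumscribed circle. The first has a common minimizer and the second does not. Their moments agree up to degree $p$, so sampling noise hides the difference.

In high dimension, $e^{O(d)}$ points suffice to match order $d$ moments of the sphere. Their convex hull misses most of the sphere by a constant distance. This produces the threshold $\log T\approx d$. The second threshold arises from making the axis of the cone as noisy as all other coordinates together.

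### 4.2 Certification algorithm

On each task, our certificate uses held-out data as follows.

1. Estimate the excess risk coarsely, and keep this estimate if it is large.
2. Otherwise, approximate the excess risk by a known convex function of one unknown mean gradient.
3. Replace this function by several band-limited surrogates, and estimate each with negligible bias.

The estimates in the last step are noisy, but averaging over tasks removes the noise. The certificate reports the smallest average after adding a margin to each.

## 5 Main theorems

Define
$$\Psi(T,M)=\Big(1+\frac{\log T}{d}\Big)^{-1}\Big(1+\frac{\log M}{d^{3/2}}\Big)^{-2}.$$
For $T\ge16$, let $\Psi^+$ be the same expression with $d^{3/2}$ replaced by $d^{3/2}(\log\log T)^2$.

**Theorem 5.1 (Lower bound).** *Let $d\ge3$, $1\le N\le T$ and $\log T\le md$. There is a problem with loss $\frac\alpha2\|w-z\|^2$ for which the following holds. For every learner and every valid certificate, some $N$-slot sequence satisfies*
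$$\Pr\Big(\widehat B\ge c\,\frac{L^2}{\alpha m}\,\Psi(T,M)\Big)\ge\frac23 .$$
*In this sequence, fewer than $N/4$ tasks have a minimizer other than $0$.*

The learner may see all samples before producing any output. In [1], the excess risk of task $t$ is averaged over $S_t$ given the past. For online learners and $T\ge150$, the theorem also holds with that definition of AER (Appendix C.5).

**Theorem 5.2 (Certificate).** *Let $T\ge16$ and $m\ge2$, and suppose that $\log T\le d$ or $m\ge(\log T)^{20}$. Consider any problem and any learner that uses only the first $\lfloor m/2\rfloor$ examples of each task. There is a certificate such that, on every admissible sequence, with probability at least $0.9$,*
$$\mathrm{AER}\le\widehat B\le C\Big(\mathrm{AER}+\frac{L^2}{\alpha m}\,\Psi^+(T,G)\Big).$$
*Here $G$ is the true gain $L^2/(\alpha m\,\mathrm{AER})$, clipped to $[1,T]$.*

**Factors that govern certification** The first factor of $\Psi$ is the benefit of averaging over tasks. The second measures a further benefit when almost all tasks are solved almost exactly. In that case a certificate can afford to overcharge the remaining tasks heavily, which improves its resolution near zero. Each environment change can introduce such a task, so changes limit this benefit.

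## 6 Results on specific environments

Let $B^*$ be the infimum of the numbers $B$ with the following property. Every problem in dimension $d$ has a learner and a valid certificate such that $\Pr(\widehat B\le B)\ge1/2$ on every $N$-slot sequence.

**Corollary 6.1.** *Let $d\ge3$.*

*(a) If $T\le e^d$, then $B^*\asymp L^2/(\alpha m)$ for all $m$ and $N$.*

*(b) Let $T\ge16$ and $m\ge(\log T)^{20}$, and suppose that $N=1$ or $M\ge(\log T)^7$. Then*
$$c\,\Psi(T,M)\le\frac{\alpha m}{L^2}B^*\le C\,\Psi^+(T,M).$$
*The two sides differ by $O((\log\log T)^4)$, and by a constant if $\log M\le d^{3/2}$.*

**Static environment** For $N=1$ there are three regimes. The last two assume $m\ge(\log T)^{20}$.

| Number of tasks | Order of $\alpha mB^*/L^2$ |
|---|---|
| $\log T\le d$ | $1$ |
| $d\le\log T\le d^{3/2}$ | $d/\log T$ |
| $\log T\ge d^{3/2}$ | $d^4/(\log T)^3$, up to $(\log\log T)^4$ |

On the same scale, the achievable expected AER is $O(\log(mT+1)/T)$ by Proposition 3.1.

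**Shifting environment** Suppose $m\ge(\log T)^{20}$. The certifiable risk then has the same order for all slot lengths between $(\log T)^7$ and $e^{d^{3/2}}$. Within this range, a more stable environment does not improve the worst-case certificate.

## 7 Conclusion

In the worst case, the floor in the observable bound of [1] is necessary unless the number of tasks is exponential in the dimension. Beyond that point, and while $\log T\le md$, it can be lowered only by powers of $\log T$.

The results have several limitations:

- The lower bound uses an active constraint or a nonsmooth penalty. It does not cover smooth problems with interior minimizers.
- It concerns excess risk, and does not prevent comparing two given learners on held-out data.
- Our refined certificate is not computationally efficient.
- The $\log\log T$ gap is open, as is the exact rate for small $m$ or $M$ when $T>e^d$.

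# Appendix

## A Preliminaries

Multiplying $w$ by $\alpha/L$ and the loss by $\alpha/L^2$ reduces all statements to $L=\alpha=1$. We assume this from now on. Auxiliary symbols in Appendices C and D are local to each.

**Fact A.1 (Bernstein's lemma [16]).** A polynomial $q$ of degree at most $k$ satisfies $|q(\zeta)|\le e^{k|\zeta|}\max_{[-1,1]}|q|$ for all $\zeta\in\mathbb C$.

The usual growth factor is $|\zeta+\sqrt{\zeta^2-1}|^k$. Its base is at most $|\zeta|+\sqrt{1+|\zeta|^2}\le e^{|\zeta|}$.

**Fact A.2 (Two-constants theorem [16]).** Let $H$ be holomorphic in the upper half-disc of radius $\rho$ and continuous on its closure. Suppose $|H|\le1$ on the diameter and $|H|\le e^A$ on the arc, where $A\ge0$. Then $\log|H(\zeta)|\le2A|\zeta|/\rho$.

Indeed, the arc has harmonic measure $\frac2\pi\arg\frac{\rho+\zeta}{\rho-\zeta}\le\frac4\pi\arctan\frac{|\zeta|}\rho$.

**Fact A.3 (Dudley's inequality [17, Theorem 8.1.6]).** Let $\widehat{\mathcal L}$ be the empirical risk on $n$ examples, fix $w\in\mathcal W$, and put
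$$D_w(v)=(\widehat{\mathcal L}-\mathcal L)(v)-(\widehat{\mathcal L}-\mathcal L)(w).$$
With probability at least $1-2e^{-x}$, we have $|D_w(v)|\le C\rho\sqrt{(d+x)/n}$ for all $v\in\mathcal W$ with $\|v-w\|\le\rho$.

**Fact A.4 (Minkowski).** Let $v_0$ be the centroid of a compact convex set $\mathcal V\subset\mathbb R^d$, taken in its affine hull. Then $v_0-(v-v_0)/d\in\mathcal V$ for every $v\in\mathcal V$.

## B Proof of Proposition 3.1

We follow [18]. Run projected SGD with steps $\eta_i=4/(i+1)$ on examples from tasks with a common minimizer $w^*$. Let $D_i=\mathbb E\|v_i-w^*\|^2$, and let $E_i$ be the expected excess risk of $v_i$ on the current task.

Convexity gives $D_{i+1}\le D_i-2\eta_iE_i+\eta_i^2$. Quadratic growth gives $E_i\ge D_i/2$. Hence
$$E_i\le\tfrac{i-1}4D_i-\tfrac{i+1}4D_{i+1}+\tfrac4{i+1}.$$

For (a), multiply by $i$ and sum to get $\sum_{i\le m}iE_i\le4m$. Output the average of the iterates with weights proportional to $i$.

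For (b), sum directly to get $\sum_{i\le mT}E_i\le4\log(mT+1)$. Output the average iterate within each task. ∎

## C Proof of Theorem 5.1

### C.1 The tasks

Put $d'=d-1\ge2$ and
$$k=\lceil4(d+\log T)\rceil,\qquad j=\min\{k,\,4(d^{3/2}+\log M)\},\qquad p=\Big\lceil4\Big(d+\frac{\log M}{\sqrt d}\Big)\Big\rceil .$$
These satisfy
$$4(d+\log M)\le j\le p\sqrt d,\qquad 4d\le p\le\min\{k,2j\}.\tag{1}$$
Let $h=\frac1{40}\sqrt{k/m}$. Since $\log T\le md$, we have $k\le9md$, and so $h\le\sqrt{d'}/8$.

Tasks are indexed by $\mathcal D=\{(x,y)\in\mathbb R^{d'}\times\mathbb R:\|x\|\le1,\ |y|\le1\}$. Task $(x,y)$ draws $(X,Y)\sim\mathcal N((hx,hy),I_d)$ and returns
$$Z=\tfrac14\big(X/\|X\|,\ \operatorname{sign}Y\big).$$
Thus $\|Z\|\le1/2$. By symmetry,
$$\mathbb EZ=\tfrac14\big(a(h\|x\|)\,x/\|x\|,\ b(hy)\big),$$
where the first component is zero at $x=0$. Here $b=2\Phi-1$, with $\Phi$ the normal distribution function. Also $a(s)=\mathbb E[(s+\xi_1)/\|se_1+\xi\|]$, with $\xi\sim\mathcal N(0,I_{d'})$.

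The function $b$ is increasing, and $b(s)\ge s/2$ on $[0,1]$. We claim that
$$\frac{s}{11\sqrt{d'}}\le a(s)\le\frac{2s}{\sqrt{d'}}\qquad(0\le s\le\sqrt{d'}).\tag{2}$$
We have $a(0)=0$ and $a'(s)=\mathbb E[\|\xi_\perp\|^2\|se_1+\xi\|^{-3}]$, where $\xi_\perp$ omits the first coordinate. A noncentral chi-square variable dominates a central one, so
$$a'(s)\le\mathbb E\|\xi\|^{-1}=\frac{\mathbb E\|\xi\|}{d'-1}\le\frac2{\sqrt{d'}}.$$
Under the probability weight $\|\xi_\perp\|^2/(d'-1)$, the mean of $\|se_1+\xi\|^2$ is $s^2+d'+2\le3d'$. Jensen's inequality gives $a'(s)\ge(d'-1)(3d')^{-3/2}\ge1/(11\sqrt{d'})$. This proves (2).

### C.2 The constraint set

Let $\sigma$ be uniform on the unit sphere of $\mathbb R^{d'}$. Polynomials of degree at most $p$ on this sphere form a space of dimension at most
$$2\binom{p+d'-1}{d'-1}\le2\Big(\frac{2ep}{d'-1}\Big)^{d'-1}.$$
By Carathéodory's theorem, some probability measure $\nu$ on at most this many unit vectors has the same moments as $\sigma$ up to degree $p$. Call these vectors *nodes*.

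A cap of angular radius $\vartheta$ has measure
$$\frac{\int_0^\vartheta\sin^{d'-2}t\,dt}{\int_0^\pi\sin^{d'-2}t\,dt}\le\frac{\vartheta^{d'-1}}{\pi}.$$
Set $\vartheta=(d'-1)/(10^4p)$. Call a unit vector *far* if its angle to every node is at least $\vartheta$. A union bound gives $\sigma(\text{far})\ge0.9995$.

Let $\mathcal Q$ be the convex hull of the nodes and the centered ball of radius $1/2$. Define
$$\mathcal K=\{(tq,t):t\ge0,\ q\in\mathcal Q\},\qquad\mathcal W=\mathcal K^\circ\cap\{\|w\|\le\tfrac12\},$$
where $\mathcal K^\circ$ is the polar cone. On examples with $\|z\|\le1/2$, the loss $\frac12\|w-z\|^2$ is 1-Lipschitz on $\mathcal W$, and every task is admissible.

The minimizer is the projection of $\mathbb EZ$ onto $\mathcal K^\circ$, because that projection has norm at most $1/2$. Moreau's decomposition then gives
$$\|w^*\|=\mathrm{dist}(\mathbb EZ,\mathcal K).\tag{3}$$

Let $\mathcal G\subset\mathcal D$ be the compact set of tasks with minimizer $0$. If $y\ge8\|x\|/\sqrt{d'}$, then $b(hy)\ge4h\|x\|/\sqrt{d'}\ge2a(h\|x\|)$. Since $\mathcal Q$ contains the ball of radius $1/2$,
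$$\mathcal G\supset\{(x,y)\in\mathcal D:\ y\ge8\|x\|/\sqrt{d'}\}.\tag{4}$$

Put $r=p/(10^4e^2k)$ and $\lambda=a(hr)$. By continuity, there is $y_0\in[0,8r/\sqrt{d'}]\subset[0,1]$ with $b(hy_0)=\lambda$. For a unit vector $u$, task $(ru,y_0)$ has mean $\frac\lambda4(u,1)$. It belongs to $\mathcal G$ when $u$ is a node.

When $u$ is far, $(u,-\cos\vartheta)\in\mathcal K^\circ$. By (3), the minimizer of $(ru,y_0)$ then has norm at least
$$\epsilon:=\frac{\lambda(1-\cos\vartheta)}{4\sqrt2}.$$
Using (2),
$$\epsilon\ge c\sqrt{\frac{k}{md}}\cdot\frac pk\cdot\frac{d^2}{p^2}=\frac c{\sqrt m}\sqrt{\frac dk}\,\frac dp,\qquad\text{so}\qquad\epsilon^2\ge \frac{c\,\Psi(T,M)}m.\tag{5}$$

### C.3 A polynomial inequality

The measures $\sigma$ and $\nu$ match only $p$ moments. The next lemma lets us match $k$ moments while placing very little mass outside $\mathcal G$.

**Lemma C.1.** *Let $P$ be a real polynomial of degree at most $k$, with $|P|\le1$ on $\mathcal G$ and $|P|\le e^j$ on $\mathcal D$. Then*
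$$\Big|\int P(ru,y_0)\,(\sigma-\nu)(du)\Big|\le2e^{-p}.$$

*Proof.* Fix a unit vector $u$. Put $R(s,y)=P(su,y)$ and $\rho=j/k\le1$.

First let $s$ be real with $|s|\le\rho/16$, and put $y_s=8|s|/\sqrt{d'}\le\rho/2$. Consider $\zeta\mapsto R(s,y_s+\zeta^2)$ on the upper half-disc of radius $\sqrt{\rho/2}$. Its modulus is at most $1$ on the diameter by (4), and at most $e^{2j}$ on the arc by Fact A.1.

If $y_0\le y_s$, apply Fact A.2 at $\zeta=i\sqrt{y_s-y_0}$. With (1), this gives
$$\log|R(s,y_0)|\le4j\sqrt{2y_s/\rho}=16\sqrt{jk|s|/\sqrt{d'}}\le18\sqrt{pk|s|}.$$
If $y_0>y_s$, the same bound follows directly from (4).

Next consider $R(s,y_0)\exp(-26\sqrt{pk}\sqrt{-is})$ on the upper half-disc of radius $\rho/16$, using the principal square root. On this half-disc,
$$\sqrt{|s|/2}\le\operatorname{Re}\sqrt{-is}\le\sqrt{|s|}.$$
So the function has modulus at most $1$ on the diameter and at most $e^{2j}$ on the arc. Fact A.2 and complex conjugation give
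$$\log|R(s,y_0)|\le26\sqrt{pk|s|}+64k|s|\qquad(s\in\mathbb C,\ |s|\le\rho/16).$$

By (1), $e^2r\le\rho/16$. On the circle $|s|=e^2r$, the right side is at most $p$. Cauchy's estimates show that the Taylor terms of degree above $p$ contribute at most $e^p\sum_{l>p}e^{-2l}\le e^{-p}$ at $s=r$.

Thus, for every $u$, the value $P(ru,y_0)$ is within $e^{-p}$ of the degree-$p$ Taylor polynomial of $P(\cdot,y_0)$ about $0$, evaluated at $ru$. That polynomial has the same integral under $\sigma$ and $\nu$. ∎

### C.4 Two indistinguishable environments

Let $\tilde\sigma$ and $\tilde\nu$ be the images of $\sigma$ and $\nu$ under $u\mapsto(ru,y_0)$. Embed the polynomials of degree at most $k$ in $C(\mathcal G)\oplus_\infty C(\mathcal D)$ by $P\mapsto(P,e^{-j}P)$. By Lemma C.1, integration against $\tilde\sigma-\tilde\nu$ has norm at most $2e^{-p}$ on the image.

The Hahn–Banach and Riesz theorems represent this functional by a signed measure $\gamma=\gamma_1+e^{-j}\gamma_2$. Here $\gamma_1$ is supported on $\mathcal G$, $\gamma_2$ is supported on $\mathcal D$, and $\|\gamma_1\|+\|\gamma_2\|\le2e^{-p}$. Taking $P=1$ shows that $\gamma^+$ and $\gamma^-$ have the same mass $\delta\le e^{-p}$. Define
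$$\tau_0=\frac{\tilde\nu+\gamma^+}{1+\delta},\qquad\tau_1=\frac{\tilde\sigma+\gamma^-}{1+\delta}.$$
These probability measures have equal moments up to degree $k$. Moreover,
$$\tau_0(w^*\ne0)\le e^{-j}\le e^{-12}/M,\qquad\tau_1(\|w^*\|\ge\epsilon)\ge0.999.\tag{6}$$

The sample of one task is a function of $m$ Gaussian vectors. Their normalized sum is sufficient and has law $\mathcal N(\theta,I_d)$, where $\theta=\frac{\sqrt k}{40}(x,y)$ and $\|\theta\|^2\le k/800$.

Let $q_0,q_1$ be the densities of this statistic under the two environments. Let $\varphi$ be the standard normal density, and put $\pi=\tau_0-\tau_1$. Cauchy–Schwarz and moment matching give
$$\|q_0-q_1\|_1^2\le\int\frac{(q_0-q_1)^2}\varphi=\iint e^{\langle\theta,\theta'\rangle}\,d\pi\,d\pi\le4\sum_{l>k}\frac{(k/800)^l}{l!}\le4e^{-k}.$$

Let $\mathbb P_i$ be the law obtained by drawing $T$ tasks independently from $\tau_i$ and running the learner and certificate. The laws of $(W_{1:T},\widehat B)$ under $\mathbb P_0$ and $\mathbb P_1$ differ in total variation by at most $Te^{-k/2}\le0.01$.

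### C.5 From indistinguishability to certification

By (6) and Markov's inequality, each of the following events has probability at least $0.99$:

- Under $\mathbb P_0$, the event $A_0$ that fewer than $N/4$ tasks have $w_t^*\ne0$.
- Under $\mathbb P_1$, the event $A_1$ that fewer than $T/4$ tasks have $\|w_t^*\|<\epsilon$.

Let $E$ be the event that at least half of the outputs have norm at least $\epsilon/2$. On $A_0\cap E$, and also on $A_1\cap E^c$, at least $T/4$ tasks satisfy $\|W_t-w_t^*\|\ge\epsilon/2$. In both cases $\mathrm{AER}\ge\beta:=\epsilon^2/32$. Validity therefore gives
$$\mathbb P_0(\widehat B<\beta,\,E)\le0.11,\qquad\mathbb P_1(\widehat B<\beta,\,E^c)\le0.11.$$
With the total variation bound, $\mathbb P_0(\widehat B<\beta)\le0.23$.

Hence some task sequence in $A_0$ has $\Pr(\widehat B<\beta)\le0.23/0.99<1/3$. If it has $l<N/4$ nonzero minimizers, it needs at most $2l+1\le N$ slots. Equation (5) completes the proof. ∎

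**The AER of [1].** For an online learner, apply the Azuma–Hoeffding inequality to the indicators of $\|W_t-w_t^*\|\ge\epsilon/2$. Their average exceeds the average of their conditional means by $1/8$ with probability at most $e^{-T/32}$. This is below $0.01$ for $T\ge150$. The proof then holds for the conditionally averaged AER, with $\beta=\epsilon^2/64$ and $0.25$ in place of $0.23$.

**Interior minimizers.** One may instead take $\mathcal W$ to be the ball of radius $1/2$ and add $\mathrm{dist}(w,\mathcal K^\circ)$ to the loss. Projection onto $\mathcal K^\circ$ stays in the ball and does not increase this penalized loss. So the minimizers and the proof are unchanged, and the Lipschitz constant is at most $2$.

## D Proof of Theorem 5.2

Condition on the learner's outputs $w_1,\dots,w_T$, which are independent of the held-out data. Write $\mathcal E_t$ for their excess risks and $\bar{\mathcal E}$ for the average. For a held-out block of size $n$, define
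$$\widehat H_t=\max_{v\in\mathcal W}\Big[\widehat{\mathcal L}_t(w_t)-\widehat{\mathcal L}_t(v)-\tfrac12\|v-w_t\|^2\Big]\ge0.$$

### D.1 A dimension-free certificate

**Lemma D.1.** *With probability at least $0.9$, the statistic $\widehat B=\frac8T\sum_t\widehat H_t+\frac{48}{nT}$ satisfies $\bar{\mathcal E}\le\widehat B\le C(\bar{\mathcal E}+1/n)$.*

*Proof.* By strong concavity, replacing one example moves the maximizer by at most $2/n$. Its expected generalization gap is therefore at most $2/n$, and $\mathbb E\widehat H_t\le\mathcal E_t+2/n$. Markov's inequality gives the upper bound with probability $0.95$.

For the lower bound, substitute $v=(w_t+w_t^*)/2$. Then $\|v-w_t\|^2\le\mathcal E_t/2$, and the bracket has mean at least $\mathcal E_t/4$. Hoeffding's inequality over all $nT$ examples gives, with probability at least $1-e^{-3}$,
$$\frac1T\sum_t\widehat H_t\ge\frac{\bar{\mathcal E}}4-\sqrt{\frac{3\bar{\mathcal E}}{nT}}\ge\frac{\bar{\mathcal E}}8-\frac6{nT}.\qquad∎$$

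Put $\Lambda=\log T$, and let $C_0$ be a large absolute constant, chosen last. If $\Lambda\le C_0d$, then $\Psi^+\ge(1+C_0)^{-3}$. Lemma D.1 with $n=\lceil m/2\rceil$ proves the theorem in this case.

From now on, assume $\Lambda>C_0d$ and $m\ge\Lambda^{20}$. In particular, $\Lambda$ is as large as we need. Set
$$n=\lfloor m/24\rfloor,\qquad\Delta=C_1\Lambda/n,\qquad\zeta=1/(4n\Lambda^3),$$
where $C_1\ge1$ is a large absolute constant. From each held-out sample, take three blocks of size $n$ and one of size $8n$.

We treat one task and drop the index $t$. The concentration events in D.2 and D.3 fail with total probability at most $CT^{-2}$.

### D.2 Reduction to one unknown vector

Apply Fact A.3 to the first block with $\rho=2^l\sqrt{\Lambda/n}$ and $x=2\Lambda+l$, for all integers $l\ge0$. Since $C2^l\sqrt{3+l}\le4^{l-2}+C_1/2$, we obtain
$$|D_w(v)|\le\tfrac14\|v-w\|^2+\Delta\qquad\text{for all }v\in\mathcal W.\tag{7}$$
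Compute $\widehat H$ on this block. Then $\mathcal E/6-\Delta\le\widehat H\le\mathcal E+\Delta$, where the lower bound uses $v=w+(w^*-w)/3$.

Call the task *coarse* if $\widehat H\ge2\Delta$. In that case,
$$\mathcal E\le9\widehat H\le18\mathcal E.\tag{8}$$

Otherwise $\mathcal E\le18\Delta$ and $\|w-w^*\|\le6\sqrt\Delta$. Define the compact convex set
$$\mathcal V=\{v\in\mathcal W:\ \|v-w\|\le6\sqrt\Delta,\ \widehat{\mathcal L}(v)\le\widehat{\mathcal L}(w)+10\Delta\}.$$
By (7), it contains $w$ and $w^*$, and each of its points has excess risk at most $38\Delta$.

Let $v_0$ be its centroid. Let $g(z)$ be a subgradient of $\ell(\cdot,z)$ at $v_0$ with $\|g(z)\|\le1$, and put $\theta=\mathbb Eg(Z)$. The remainder
$$b_z(v)=\ell(v,z)-\ell(v_0,z)-\langle g(z),v-v_0\rangle$$
is convex and 2-Lipschitz. On $\mathcal V$ it takes values in $[0,24\sqrt\Delta]$.

Since $\theta$ is a subgradient of $\mathcal L$ at $v_0$, Fact A.4 gives $-\langle\theta,v-v_0\rangle\le38d\Delta$ on $\mathcal V$. Hence $b(v):=\mathbb Eb_Z(v)\le76d\Delta$, and so $\operatorname{Var}b_Z(v)\le Cd\Delta^{3/2}$.

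Let $\hat b$ be the empirical mean of $b_z$ on the second block. Apply Bernstein's inequality on a $(\sqrt\Delta/n)$-net of $\mathcal V$, which has at most $(Cn)^d$ points. This gives
$$\sup_{\mathcal V}|\hat b-b|\le C\Big(\frac{\Lambda^{7/4}\sqrt{\log n}}{n^{5/4}}+\frac{\Lambda^{3/2}\log n}{n^{3/2}}\Big)\le\zeta.$$
The last step holds because $n\ge\Lambda^{20}/48$ and $\Lambda$ is large.

Define the observable function
$$F(\vartheta)=\max_{v\in\mathcal V}\Big[\hat b(w)-\hat b(v)+\langle\vartheta,w-v\rangle-\tfrac12\|v-w\|^2\Big].$$
It is convex and nonnegative. We have $\mathcal L(w)-\mathcal L(v)=b(w)-b(v)+\langle\theta,w-v\rangle$. Using the midpoint of $w$ and $w^*$ for the lower bound, we get
$$\mathcal E/4-2\zeta\le F(\theta)\le\mathcal E+2\zeta\le19\Delta.\tag{9}$$

We also have, for all $\vartheta$ and $\vartheta'$,
$$F(\vartheta')\le2F(\vartheta)+\|\vartheta'-\vartheta\|^2.\tag{10}$$
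To see this, put $\phi(v)=\hat b(w)-\hat b(v)+\langle\vartheta,w-v\rangle$. Young's inequality gives
$$F(\vartheta')\le\|\vartheta'-\vartheta\|^2+\max_{v\in\mathcal V}\big[\phi(v)-\tfrac14\|v-w\|^2\big].$$
The function $\phi$ is concave and vanishes at $w$. With $\bar v=(v+w)/2$, the last bracket is therefore at most $2[\phi(\bar v)-\frac12\|\bar v-w\|^2]\le2F(\vartheta)$.

### D.3 Localization and estimation

On the third block, let $\hat\theta$ be the mean of $g$, and let $\widehat\Sigma$ be the mean of $gg^\top$ plus $I/d$. Then $\operatorname{tr}\widehat\Sigma\le2$.

Write $\Sigma=\mathbb Egg^\top$ and $\Sigma_0=\Sigma+I/(2d)$. Entrywise Hoeffding bounds the operator-norm error of the empirical second moment by $Cd\sqrt{\Lambda/n}\le1/(2d)$. Thus $\widehat\Sigma\succeq\Sigma_0$.

For a unit vector $u$, the variable $\langle u,\Sigma_0^{-1/2}g\rangle$ has second moment at most $1$ and modulus at most $\sqrt{2d}$. Bernstein's inequality on a $\frac12$-net of the sphere then gives
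$$\|\widehat\Sigma^{-1/2}(\hat\theta-\theta)\|\le\|\Sigma_0^{-1/2}(\hat\theta-\theta)\|\le\sqrt\Delta.$$
The ellipsoid
$$\mathcal O=\{\vartheta:\|\widehat\Sigma^{-1/2}(\vartheta-\hat\theta)\|\le2\sqrt\Delta\}$$
contains $\theta$ and has diameter at most $6\sqrt\Delta$. By (9) and (10), $F\le74\Delta$ on $\mathcal O$.

Call a real function $f$ *estimable* if $f(\vartheta)=\int e^{i\langle\xi,\vartheta\rangle}\pi(d\xi)$ for a complex measure $\pi$ with
$$\|\pi\|\le T^{1/8}/n,\qquad\operatorname{supp}\pi\subset\{\xi:\xi^\top\widehat\Sigma\xi\le n\Lambda/4\}.$$
For such a function, draw $J\sim\mathrm{Poisson}(n)$ independently and use the fourth block to form
$$\hat f=\mathbf 1\{J\le8n\}\operatorname{Re}\int\prod_{l=1}^J\Big(1+\frac{i\langle\xi,g(Z_l)\rangle}n\Big)\pi(d\xi).$$

Without truncation, the product has mean $e^{i\langle\xi,\theta\rangle}$ and second absolute moment $\exp(\xi^\top\Sigma\xi/n)\le T^{1/4}$. Also $\Pr(J>8n)\le e^{-n}$. The Minkowski and Cauchy–Schwarz inequalities give, conditionally on the first three blocks,
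$$\mathbb E\hat f^2\le T^{1/2}/n^2,\qquad|\mathbb E\hat f-f(\theta)|\le T^{1/4}e^{-n/2}/n\le\zeta.\tag{11}$$

### D.4 The surrogates

**Lemma D.2.** *Let $k$ be an integer, $s\ge2$ and $2s\le j\le k$. There is a trigonometric polynomial $Q$ of degree at most $2k$ such that*
$$0\le Q\le2ke^{2j-s}\ \text{on }\mathbb R,\qquad Q\le2ke^{-s}\ \text{on }[-1,0],\qquad Q\ge1\ \text{on }[s^2/(jk),1].$$

*Proof.* Put $a=j/k\le1$ and $x_0=s^2/(jk)\le a/4$. With $\mathsf T_k$ the Chebyshev polynomial, define
$$q(x)=\mathsf T_k\big(1+\cos(x-a)-\cos a\big)^2.$$
The argument of $\mathsf T_k$ always lies in $[-1,\cosh a]$, so $q\le e^{2j}$. For $x\in[-2,0]$ it lies in $[-1,1]$, so $q\le1$ there.

For $x\in[x_0,2a-x_0]$, the argument is at least
$$1+2\sin(x_0/2)\sin(a-x_0/2)\ge1+\tfrac34x_0a\ge\cosh\sqrt{x_0a}.$$
Since $k\sqrt{x_0a}=s$, we get $q(x)\ge\cosh^2s\ge e^s$ on this interval.

Take $Q(x)=e^{-s}\sum_{l=0}^{\lfloor1/a\rfloor}q(x-la)$. There are at most $2k$ terms, and the shifted intervals cover $[x_0,1]$. ∎

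Now put $k=\lfloor\Lambda/100\rfloor$ and $s=10d\log\Lambda$. Let $\mathcal J$ consist of $0$ and the integers in $[2s,k]$. For a large absolute constant $C_2$, define
$$\varepsilon_0^2=\frac{C_2d}{n\Lambda},\qquad\varepsilon_j=\frac{6\sqrt\Delta\,s^2}{jk}\quad(j>0).$$
All of these satisfy $\varepsilon_j^2\ge4\zeta$. For $j>0$ we also have $\varepsilon_j^2\ge36\Delta\Lambda^{-4}$.

**Lemma D.3.** *For a task that is not coarse and each $j\in\mathcal J$, the first three blocks determine a function $f_j$. On the events above, it is estimable and satisfies*
$$\mathcal E/4-7\varepsilon_j^2\le f_j(\theta)\le8(\varepsilon_j^2+e^{2j}\mathcal E).\tag{12}$$

*Proof.* **Case $j=0$.** Let $\eta\in\mathbb R^d$ have independent coordinates with density proportional to $(\sin(x/4)/x)^4$. This density has finite variance, and its Fourier transform is supported in $[-1,1]$.

Put $\omega=\sqrt{n\Lambda/(4d)}$ and $\Xi=\widehat\Sigma^{1/2}\eta/\omega$, so that $\mathbb E\|\Xi\|^2\le\varepsilon_0^2$. Define
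$$f_0(\vartheta)=4\,\mathbb E_\Xi\big[(F\mathbf 1_{\mathcal O})(\vartheta+\Xi)\big].$$
Markov's inequality gives
$$\Pr(\theta+\Xi\notin\mathcal O)\le\Pr(\|\eta\|>\omega\sqrt\Delta)\le Cd^2/\Lambda^2\le\tfrac12.$$
Applying (10) in both directions yields
$$F(\theta)-2\varepsilon_0^2\le f_0(\theta)\le8F(\theta)+4\varepsilon_0^2.$$
Together with (9), this proves (12).

In the coordinates $\widehat\Sigma^{-1/2}\vartheta$, the set $\mathcal O$ is a ball of radius $2\sqrt\Delta$, and the frequencies of $f_0$ lie in $[-\omega,\omega]^d$. The support condition holds because $d\omega^2=n\Lambda/4$. Fourier inversion and the volume of the ball give
$$\|\pi\|\le C\Delta\big(C\omega\sqrt{\Delta/d}\big)^d\le C\Delta(C\Lambda/d)^d\le T^{1/8}/n.$$
The last step uses $\Lambda/d>C_0$.

**Case $j>0$.** Let $K=\{\vartheta\in\mathcal O:F(\vartheta)\le\varepsilon_j^2\}$, a compact convex set. If $\theta\notin K$, then (9) gives $\varepsilon_j^2\le2\mathcal E$.

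If $K$ is empty, take $f_j\equiv19\Delta$. This function is estimable. It satisfies (12) because $\mathcal E\le19\Delta\le e^{2j}\varepsilon_j^2\le2e^{2j}\mathcal E$.

Otherwise, let $\mathcal U$ be a $\Lambda^{-2}$-net of the unit sphere with $|\mathcal U|\le\Lambda^{3d}$. With $Q$ from Lemma D.2, define
$$x_u(\vartheta)=\frac{\langle u,\vartheta\rangle-\max_{\vartheta'\in K}\langle u,\vartheta'\rangle}{6\sqrt\Delta},\qquad f_j(\vartheta)=19\Delta\sum_{u\in\mathcal U}Q(x_u(\vartheta)).$$
By the diameter bound on $\mathcal O$, the value $x_u(\theta)$ lies in $[-1,1]$ and is 1-Lipschitz in $u$.

We first prove the lower bound in (12). If $\mathrm{dist}(\theta,K)\ge2\varepsilon_j$, a net point near the separating direction has
$$x_u(\theta)\ge\frac{2s^2}{jk}-\Lambda^{-2}\ge \frac{s^2}{jk}.$$
Then $f_j(\theta)\ge19\Delta\ge F(\theta)$. If the distance is smaller, (10) gives $F(\theta)\le6\varepsilon_j^2$, while $f_j\ge0$. In both cases $f_j(\theta)\ge F(\theta)-6\varepsilon_j^2$, and (9) applies.

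For the upper bound, the choice of $s$ gives
$$19\Delta|\mathcal U|\cdot2ke^{-s}\le\Delta\Lambda^{-4}\le\varepsilon_j^2.$$
If $\theta\in K$, all $x_u(\theta)$ are nonpositive, so $f_j(\theta)\le\varepsilon_j^2$. Otherwise $f_j(\theta)\le e^{2j}\varepsilon_j^2\le2e^{2j}\mathcal E$.

Finally, the frequencies of $f_j$ have norm at most $k/(3\sqrt\Delta)$, which gives the support condition. Each Fourier coefficient of $Q$ is at most $\sup Q$ in modulus. Hence $\|\pi\|\le(4k+1)e^{2j}\Delta\le T^{1/8}/n$. ∎

### D.5 Combining the tasks

Let $U_{t,j}=9\widehat H_t$ for coarse tasks, and $U_{t,j}=4\hat f_{t,j}$ for the others. Report
$$\widehat B=\min_{j\in\mathcal J}\Big[\frac1T\sum_{t=1}^TU_{t,j}+30\varepsilon_j^2\Big].$$

The events in D.2 and D.3 hold for all tasks with probability at least $1-C/T$. Condition on first three blocks for which they hold. The remaining randomness is independent across tasks.

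By (11) and Chebyshev's inequality, all $|\mathcal J|\le\Lambda$ averages lie within $4\zeta$ of their means, except with probability $C\Lambda^7T^{-1/2}$. The total failure probability is below $0.1$. Outside the failure event, (8), (11) and (12) give
$$\bar{\mathcal E}\le\widehat B\le C\min_{j\in\mathcal J}\big(\varepsilon_j^2+e^{2j}\bar{\mathcal E}\big).$$

If $\log G\le4000\,d^{3/2}\log^2\Lambda$, the choice $j=0$ proves the theorem.

Otherwise take $j=\lfloor(\log G)/100\rfloor$, which belongs to $\mathcal J$. Since $G>1$, we have $\bar{\mathcal E}\le1/(mG)$. Therefore $e^{2j}\bar{\mathcal E}\le G^{-1/2}/m\le4\zeta\le\varepsilon_j^2$. Moreover,
$$\varepsilon_j^2\le\frac{Cd}{m\Lambda}\Big(\frac{d^{3/2}\log^2\Lambda}{\log G}\Big)^2\le\frac Cm\Psi^+(T,G).\qquad∎$$

## E Proof of Corollary 6.1

Both lower bounds follow from Theorem 5.1.

Suppose first that $\Lambda\le C_0d$. Use the learner of Proposition 3.1(a) with the constant certificate $80/m$, which is valid by Markov's inequality. Since $\Psi\ge(1+C_0)^{-3}$, this proves (a) and this case of (b).

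Now let $\Lambda>C_0d$. Then $M\ge\Lambda^7$ holds also when $N=1$, because $T$ is large. Keep $n$ and $\Delta$ from Appendix D. We construct a learner that uses $2n$ examples per task. It knows $M$ but not the change points.

On the first $n$ examples of task $t$, compute an empirical minimizer $\hat v_t$. Inequality (7), centered at $w_t^*$, and quadratic growth give $\|\hat v_t-w_t^*\|\le2\sqrt\Delta$ for all $t$, with probability at least $1-C/T$. Condition on first blocks for which this holds.

On the next $n$ examples, run projected SGD with step $\eta$ on
$$\mathcal W_t=\{v\in\mathcal W:\|v-\hat v_t\|\le2\sqrt\Delta\}.$$
Start from the projection of the previous task's last iterate, or from any point of $\mathcal W_1$ when $t=1$. Output the average iterate.

Within a slot, the projections do not increase the distance to the common minimizer. At the start of a slot, that distance is at most $4\sqrt\Delta$. The usual SGD inequality therefore telescopes over each slot. With $\eta=4\sqrt{\Delta/(nM)}$, it gives
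$$\mathbb E\,\mathrm{AER}\le\frac{8\Delta}{\eta nM}+\frac\eta2\le\frac Cm\sqrt{\frac\Lambda M}\le\frac{C}{mM^{3/7}}.$$

By Markov's inequality, $\mathrm{AER}\le C/(mM^{3/7})$ with overall probability at least $0.7$. On this event $G\ge M^{1/3}$, because $M$ is large. Also $\mathrm{AER}\le C/(m\Lambda^3)\le C\Psi(T,M)/m$. Theorem 5.2 now supplies a valid certificate with $\widehat B\le C\Psi^+(T,M)/m$ with probability at least $0.6$.

Finally, the definitions give $\Psi^+\le(\log\log T)^4\,\Psi$ in general, and $\Psi^+\le4\Psi$ when $\log M\le d^{3/2}$. ∎
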